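# VC-Dimension of Iterated Maps via Period Doubling, at and beyond the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many points can a fixed network block $f$ shatter, if the only free parameter is the number of times it is applied? For symmetric unimodal $f$, Sanford and Chatziafratis bound this VC-dimension by $18p^2$ when $f$ has a largest period $p$, and show that it is infinite when $f$ has positive entropy. We determine the VC-dimension of the first $K$ iterates for every continuous piecewise monotone interval map, and hence for every scalar ReLU block. The error is additive and depends only on the number of monotone pieces. With largest period $p$, the value for unbounded $K$ is $\log\log p+\frac32\log\log\log p+O(1)$. With positive entropy, it is $\log K+O(1)$. Between these lies a third regime, containing the Feigenbaum map, with value $\log\log K+\frac32\log\log\log K+O(1)$. In particular, the VC-dimension can be infinite while the entropy is zero.

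## 1 Introduction

Composing a small neural network (NN) with itself is a standard way to exhibit the benefits of depth. Telgarsky (2016) does this with the tent map, and Chatziafratis et al. (2020) explain the phenomenon through periodic points.

Sanford and Chatziafratis (2021) add a measure of complexity from learning theory. They fix a map $f$, regard its thresholded iterates as a hypothesis class, and study its VC-dimension. This quantity governs the number of samples needed to learn a weight-tied network whose block is known and whose depth is not. They identify a *doubling* regime, with finite VC-dimension and zero topological entropy, and a *chaotic* regime, with infinite VC-dimension and positive entropy.

Their bounds do not say whether the VC-dimension actually grows along the period-doubling cascade. Neither regime contains the map at which the cascade ends. We therefore ask:

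> *How does the VC-dimension pass from finite to infinite, and does it need entropy to do so?*

We answer with one formula that holds on both sides of the transition and at the transition itself.

- In the doubling regime, we replace the bound $18p^2$ by matching upper and lower bounds of order $\log\log p$.
- At the end of the cascade, the entropy is zero and the VC-dimension is infinite. A block of three ReLUs has this behavior.
- In the chaotic regime, we improve the lower bound for $K$ iterates from $\Omega(\log K/\log\log K)$ to the optimal $\log K-O(1)$.
- We need neither symmetry nor unimodality, and our lower bound holds for all continuous maps.

### 1.1 Iterates as Classifiers

Throughout, $f:[0,1]\to[0,1]$ is continuous and logarithms have base 2. Given a threshold $t\in(0,1)$, the *label* of $y$ is $[y]_t=\mathbf 1\{y\ge t\}$. Let
$$\mathcal H^K_{f,t}=\{x\mapsto[f^k(x)]_t:1\le k\le K\},\qquad V_K(f)=\max_t \mathrm{VC}(\mathcal H^K_{f,t}).$$
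We write $\mathcal H_{f,t}$ for the class with no bound on $k$.

A map is *piecewise monotone* if $[0,1]$ can be cut into finitely many intervals on which it is weakly monotone. We write $L=M(f)$ for the least number of pieces. We fix such a partition and call its $L-1$ interior endpoints *turning points*. Every ReLU network with one input and one output is piecewise monotone.

### 1.2 Discrete Dynamical Systems

Two numbers summarize the periods of $f$.

**Definition 1.** Let $p$ be the supremum of the periods of $f$. Let $s$ be the smallest period that is not a power of two, with $s=\infty$ if there is none.

By Sharkovsky's theorem, if $p<\infty$ the periods are exactly $1,2,4,\dots,p$. If $p=\infty$, every power of two is a period.

**Definition 2.** The *blocks of level $j$* of the orbit of $y$ are the sets $P_{j,r}=\{f^k(y):k\ge0,\ k\equiv r \bmod 2^j\}$. The orbit *splits to depth $q$* if, for each finite $j\le q$, these $2^j$ blocks have pairwise disjoint convex hulls.

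A *horseshoe* is a pair of nondegenerate compact intervals with disjoint interiors, each of whose images contains both. We use three classical facts (Block, 1979; Block and Coppel, 1992, Chapters I, II and VII).

- **(F1)** If compact intervals satisfy $f^{k_i}(I_i)\supseteq I_{i+1}$ for $0\le i<N$, then some $x$ has $f^{k_0+\dots+k_{i-1}}(x)\in I_i$ for all $i\le N$. If $I_N=I_0$, then $x$ can be chosen to return to itself at the last step.
- **(F2)** A map with a horseshoe has period 3. If $F$ has an odd period greater than 1, then $F^2$ has a horseshoe of two disjoint intervals.
- **(F3)** A map with period $2^q$ has a cycle that splits to depth $q$ (a *simple* cycle).

### 1.3 Our Main Contributions

**Theorem 1.** *For $K\ge1$, put*
$$m=2+\log\min(p,K),\qquad \Phi=\log\Big(\frac Ks+m(\log m)^{3/2}\Big).$$
*There is an absolute constant $C$ such that every continuous $f$ with $L$ monotone pieces satisfies*
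$$\Phi-C\ \le\ V_K(f)\ \le\ \Phi+C\log(2L).$$
*The lower bound holds for every continuous $f$.*

**Remark 1.** For unimodal maps the error is an absolute constant, uniformly in $f$ and $K$. Thus the set of periods determines the VC-dimension up to $O(1)$. This contrasts with the oscillation counts of Sanford and Chatziafratis (2021), which depend on the itineraries of cycles. For general $L$, an error of order $\log L$ is unavoidable (Example 2).

**Remark 2.** Sanford and Chatziafratis state informally that the transitions in VC-dimension and in entropy coincide exactly. Their formal theorems leave out the case $p=s=\infty$, and there the two measures disagree. For piecewise monotone $f$, some threshold has infinite VC-dimension if and only if $p=\infty$, while the entropy is positive if and only if $s<\infty$ (Section 4).

**Our Techniques.** An orbit can imitate period $2^\ell$ for as long as we wish and then move on to period $2^{\ell+1}$. Each move flips one bit, which can be read at suitable times. We schedule the moves of $d$ orbits using a balanced Gray code and a partition of the Boolean cube into chains.

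For the upper bound, we show that all orbits of a piecewise monotone map behave essentially in this way. Most labelings of $d$ points must then lie on $O(dm)$ chains, apart from $O(1+K/s)$ exceptions. Covering most of the cube takes $\Omega(2^d/\sqrt d)$ chains, and this produces the exponent $3/2$.

## 2 Warm-up Examples

**Example 1 (Levels as memory).** Suppose each point has a *level* $\ell\in\{0,\dots,q\}$ that can only increase. At any moment we may choose an integer $v$ and read the bit $\min(v,\ell)\bmod 2$ from every point. Lemma 1 shows that period doubling provides this mechanism.

With $v$ large, the level vectors $(0,0),(1,0),(1,1),(2,1)$ shatter two points. A Gray code that spreads its flips evenly shatters $d$ points with about $2^d/d$ levels.

Varying $v$ does better. Three points at levels $1,3,5$ display $000,100,110,111$ for $v=0,2,4,6$. We obtain a whole chain of labelings without moving any point, which saves a further factor of $\sqrt d$.

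**Example 2 (Many pieces).** Take a binary word $\sigma_0\sigma_1\dots\sigma_N$ with $N=2^d+d$, such that every word of length $d$ starts at some positive position. A de Bruijn sequence provides one. Put $x_k=\frac12+(2\sigma_k-1)2^{-k-2}$.

Let $f$ linearly interpolate $x_k\mapsto x_{k+1}$ for $k<N$, with $0,\frac12,1,x_N$ all sent to $\frac12$. Then $|f(x)-\frac12|\le\frac12|x-\frac12|$, so $p=1$ and $\Phi=1$. Yet $\mathcal H_{f,1/2}$ shatters $x_0,\dots,x_{d-1}$, and $d\ge\log L-O(1)$.

## 3 VC-Dimension Bounds via Period Doubling

We state three lemmas, proved in Appendix A, and derive Theorem 1 from them.

### 3.1 Notation

Constants in $O(\cdot)$ are absolute unless we say otherwise. A *chain* is a subset of $\{0,1\}^d$ that is totally ordered coordinatewise.

Let $\nu(k)$ be the exponent of 2 in the integer $k$, with $\nu(0)=\infty$. Suppose $\varphi_*$ maximizes $\nu(k-\varphi)$ over a finite set of integers $\varphi$, with maximum $v$. The ultrametric inequality then gives, for every $\varphi$ in that set,
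$$\nu(k-\varphi)=\min\big(v,\ \nu(\varphi_*-\varphi)\big).\tag{1}$$

### 3.2 Shattering with Transient Orbits

**Lemma 1 (Prescribing levels).** *Suppose some orbit of $f$ splits to depth $n+1$. There is a threshold $t$ with the following property. For all integers $0\le\ell_0\le\dots\le\ell_{R-1}<n$, some $x$ satisfies*
$$\big[f^{\rho2^{n+1}+2^v}(x)\big]_t\equiv1+\min(v,\ell_\rho)\pmod 2\qquad(0\le\rho<R,\ 0\le v\le n).$$
*If the orbit splits to infinite depth, one $t$ serves for all $n$.*

**Lemma 2 (Scheduling levels).** *For $d\ge2$ there are $R\le2^d$, $n_d=O(2^d/d^{3/2})$, and integer sequences $0\le\ell^i_0\le\dots\le\ell^i_{R-1}<n_d$ for $1\le i\le d$, such that every vector in $\{0,1\}^d$ equals $(\min(v,\ell^i_\rho)\bmod2)_{i\le d}$ for some $\rho<R$ and $v\le n_d$.*

*Proof of the lower bound in Theorem 1.* It suffices to treat the two summands in $\Phi$ separately.

For the second summand, we may assume that $m$ is large. Put $n=\lfloor m/2\rfloor-2$, so that $2^{2n+1}\le\min(p,K)$. By (F3), some orbit splits to depth $n+1$. Choose $d=\log n+\frac32\log\log n-O(1)$ with $n_d\le n$ and $d\le n$. Apply Lemma 1 to each sequence from Lemma 2. The resulting $d$ points are shattered at times no larger than $2^d2^{n+1}\le K$.

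For the first summand, suppose $s\le K$ and write $s=2^ab$ with $b\ge3$ odd. By (F2), $f^T$ has a horseshoe of disjoint intervals, where $T=2^{a+1}\le s$. Place $t$ between them. By (F1), the labels of a point at times $T,2T,\dots$ up to $K$ can be prescribed freely. Hence $\lfloor\log(K/s)\rfloor$ points are shattered. ∎

### 3.3 A Matching Upper Bound

Our key lemma describes the labels of an arbitrary orbit.

**Lemma 3 (Structure of label sequences).** *Let $f$ have $L$ monotone pieces, and fix $t$. There exist*

- *a height $\eta\in\{0,1,\dots,\infty\}$ such that $2^\eta\le2p$ and the orbit of $t$ splits to depth $\eta$,*
- *bits $\varepsilon_0,\varepsilon_1,\dots$, and*
- *a set of at most $2L$ integers, called special levels,*

*for which the following holds whenever $n=0$ or $3\cdot2^n<s$.*

*For every $x$ and $K$, there are an integer $\varphi$ and a partition of $\{0,\dots,K\}$ into $O(L^2+n)$ intervals, called epochs. Each epoch has a level $\ell\le\min(n,\eta)$, and the levels are nondecreasing in time. Each epoch also has bits $\alpha,\beta$, which are equal unless $\ell$ is special. For $k$ in the epoch and $v=\nu(k-\varphi)$,*
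$$[f^k(x)]_t=\begin{cases}\varepsilon_v&\text{if }v<\ell,\\ \alpha&\text{if }v=\ell\text{ and }\ell<n,\\ \beta&\text{if }v>\ell\text{ and }\ell<n.\end{cases}\tag{2}$$

The lemma makes no claim when $\ell=n\le v$. We put $\varepsilon_\infty=0$.

*Proof of the upper bound in Theorem 1.* If $s=3$, the trivial bound $V_K(f)\le\log K$ suffices. Otherwise, let $n\ge0$ be the largest integer with $2^n\le\min(K,s/4,4p)$. Then $n\le m$. Moreover,
$$\text{either}\quad K/2^n\le2+8K/s,\qquad\text{or}\quad 2^n=4p\ \text{ and hence }\ \eta<n.\tag{3}$$

Suppose $d\ge12$ points are shattered. Lemma 3 gives point $i$ an integer $\varphi_i$ and a level $\ell_i(k)$ at each time $k$. Consider the residue classes
$$Q_i(k)=\varphi_i+2^{\ell_i(k)}\mathbb Z.$$
Any two are nested or disjoint, and each can only shrink as $k$ grows. Call $k$ *late* if twelve of the classes $Q_i(k)$ are pairwise disjoint, and *early* otherwise.

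**Late times.** Fix twelve points whose classes are disjoint at the first late time. Their classes stay disjoint afterwards. At a late time $k$, let $*$ be the one among them that maximizes $v=\nu(k-\varphi_*)$.

For each of the other eleven, disjointness gives $w_i:=\nu(\varphi_*-\varphi_i)<\ell_i(k)$. By (1) and (2), its label is $\varepsilon_{\min(v,w_i)}$. So the twelve labels are determined by the index $*$, its label, the bit $\varepsilon_v$, and the number of $i$ with $w_i<v$. There are at most $12\cdot2\cdot2\cdot12<2^{12}/4$ possibilities. Late times therefore realize at most $2^d/4$ labelings of the $d$ points.

**Exceptional early times.** Call an early time $k$ *exceptional* if $\ell_i(k)=n$ and $k\in Q_i(k)$ for some $i$. A class of level $n$ never changes again, so at most eleven distinct such classes occur at early times. There are thus at most $11(K/2^n+1)$ exceptional times, and none if $\eta<n$. By (3), their number is $O(1+K/s)$.

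**Other early times.** The common refinement of the $d$ partitions into epochs has $O(d(L^2+m))$ intervals. Fix an early one, so that all $\ell_i,Q_i,\alpha_i,\beta_i$ are fixed.

At most eleven distinct classes $Q_i$ are minimal under inclusion. Pick a representative integer in each. Every $Q_i$ contains some representative $\psi_i$. Formula (2) remains true with $\psi_i$ in place of $\varphi_i$, after exchanging $\alpha_i$ and $\beta_i$ if necessary. Let $\lambda_i(u)$ equal $\varepsilon_u$, $\alpha_i$ or $\beta_i$ according as $u<\ell_i$, $u=\ell_i$ or $u>\ell_i$.

At a non-exceptional time $k$, let $\psi_*$ be the representative that maximizes $v=\nu(k-\psi_*)$, and put $w_i=\nu(\psi_*-\psi_i)$. By (1), point $i$ has label $\lambda_i(\min(v,w_i))$. So the labeling depends only on $\psi_*$ and $v$, and special values of $v$ give at most $22L$ labelings.

If $v$ is not special, the label of point $i$ equals
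$$\varepsilon_v\ \text{ when }v<\min(\ell_i,w_i),\qquad \lambda_i(w_i)\ \text{ otherwise.}$$
Here we used that $\alpha_i=\beta_i$ if $v=\ell_i$. Fix $\psi_*$ and the value of the bit $\varepsilon_v$. As $v$ increases, coordinates can only move away from that value, so the labelings form a chain. Non-special values of $v$ thus give at most 22 chains.

**Counting.** Call a labeling *balanced* if its number of ones is within $\sqrt d$ of $d/2$. By Chebyshev's inequality, at least $\frac34 2^d$ labelings are balanced. At least $2^d/2$ of them must occur at early times, and a chain contains at most $2\sqrt d+1$ of them. Hence
$$2^d=O\Big(\frac Ks+d\,(L^2+m)(\sqrt d+L)\Big)=O\Big(\frac Ks+L^3m\,d^{3/2}\Big).$$
If the first term dominates, then $d\le\log(K/s)+O(1)$. Otherwise $2^d/d^{3/2}=O(L^3m)$, which gives $d\le\log m+\frac32\log\log m+O(\log2L)$. ∎

## 4 Periods, Entropy and the Phase Transition

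Let $f$ have $L$ monotone pieces. We first relate $s$ to the topological entropy, measured in bits.

**Proposition 1.** *We have $1/s\le h_{\rm top}(f)\le8L/s$. Consequently,*
$$V_K(f)=\log\Big(K\,h_{\rm top}(f)+m(\log m)^{3/2}\Big)\pm O(\log2L).$$

Every piecewise monotone map falls under exactly one of the next three theorems.

**Theorem 2 (Doubling Regime).** *If $p=2^q<\infty$, then $h_{\rm top}(f)=0$ and $\max_t\mathrm{VC}(\mathcal H_{f,t})$ is finite. For $q\ge2$,*
$$\max_t\mathrm{VC}(\mathcal H_{f,t})=\log q+\tfrac32\log\log q\pm O(\log2L).$$

**Theorem 3 (Critical Regime).** *If $p=s=\infty$, then $h_{\rm top}(f)=0$ and some threshold $t$ has $\mathrm{VC}(\mathcal H_{f,t})=\infty$. For this $t$ and all $K\ge4$, both $\mathrm{VC}(\mathcal H^K_{f,t})$ and $V_K(f)$ equal*
$$\log\log K+\tfrac32\log\log\log K\pm O(\log2L).$$
*If $f$ is nondecreasing on $[0,c]$ and nonincreasing on $[c,1]$, we can take $t=c$.*

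**Theorem 4 (Chaotic Regime).** *If $s<\infty$, then $h_{\rm top}(f)>0$. For some threshold $t$ and all $K\ge s^2$, both $\mathrm{VC}(\mathcal H^K_{f,t})$ and $V_K(f)$ equal $\log(K/s)\pm O(\log2L)$.*

Theorem 2 follows from Theorem 1 by letting $K\to\infty$. Theorem 4 follows because $K/s\ge\sqrt K$, and the horseshoe threshold of Section 3.2 does not depend on $K$. We prove Proposition 1 and Theorem 3 in Appendix B.

**Remark 3.** Theorem 3 applies with $t=\frac12$ to the logistic map $4rx(1-x)$ at the Feigenbaum parameter $r\approx0.8925$. It also applies to the truncated tent map
$$\min(2x,\,2-2x,\,r)=\mathrm{ReLU}(2x)-\mathrm{ReLU}(2x-r)-\mathrm{ReLU}(2x-2+r)$$
at the height $r$ for which its periods are exactly the powers of two (Alsedà et al., 2000, Chapter 2).

## 5 Comparison with Prior Works

The closest work is that of Sanford and Chatziafratis (2021). They introduced $\mathcal H_{f,t}$, along with the idea of describing its label sequences recursively through $f^2$. The table compares the results, with $L$ fixed.

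| | Sanford and Chatziafratis | This work |
|---|---|---|
| Maps | symmetric unimodal | piecewise monotone |
| Doubling | at most $18p^2$ | $\log\log p+\frac32\log\log\log p\pm O(1)$ |
| Critical | not covered | $\log\log K+\frac32\log\log\log K\pm O(1)$ |
| Chaotic | $\Omega(\log K/\log\log K)$ for fixed $f$ | $\log(K/s)\pm O(1)$ for $K\ge s^2$ |

Three other lines of work study related quantities.

- **Independence with a margin.** An interval map has zero topological sequence entropy exactly when it is not Li–Yorke chaotic (Franzová and Smítal, 1991). Kerr and Li (2007) express this property through combinatorial independence; see also Gao et al. (2023). Dueñez et al. (2026) locate the onset of a model-theoretic independence property for the logistic family at the Feigenbaum parameter. These notions of independence separate the two labels by a margin, which $\mathcal H_{f,t}$ does not. Our division of time into epochs resembles a step in the proof of the Franzová–Smítal theorem.
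- **Pattern complexity.** The orbit of $\frac12$ under the Feigenbaum logistic map is coded by a simple Toeplitz sequence. Such sequences show only $2d$ patterns on the translates of any $d$ positions (Kamae and Zamboni, 2002; see Le et al., 2025). So no three points of that orbit are shattered at $t=\frac12$, and Theorem 3 cannot be seen from it. Our shattered sets use transient behavior.
- **Learning the block.** Work on autoregressive models, such as Doron-Arad et al. (2026), fixes the number of steps and varies the block. We fix the block and vary the number of steps.

## 6 Conclusion

Up to a bounded additive error, the VC-dimension of the iterates is the logarithm of a sum of two terms. One comes from entropy. The other comes from the depth of the period-doubling cascade, and it alone makes the VC-dimension infinite at the edge of chaos. Our formula concerns the best threshold, and it would be interesting to find the exact growth for each individual threshold.

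## References

- L. Alsedà, J. Llibre and M. Misiurewicz. *Combinatorial Dynamics and Entropy in Dimension One*, 2nd ed. World Scientific, 2000.
- G. S. Bhat and C. D. Savage. Balanced Gray codes. *Electron. J. Combin.* 3, R25, 1996.
- L. Block. Simple periodic orbits of mappings of the interval. *Trans. Amer. Math. Soc.* 254, 1979.
- L. Block and W. A. Coppel. *Dynamics in One Dimension*. Lecture Notes in Math. 1513, Springer, 1992.
- N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk. On the set of divisors of a number. *Nieuw Arch. Wiskunde* 23, 1951.
- V. Chatziafratis, S. G. Nagarajan, I. Panageas and X. Wang. Depth-width trade-offs for ReLU networks via Sharkovsky's theorem. *ICLR*, 2020.
- I. Doron-Arad, I. Mehalel and E. Mossel. On the VC dimension of autoregressive linear threshold functions. arXiv:2610.36970, 2026.
- E. Dueñez, J. Iovino, T. Matos-Wiederhold, L. Salvetti and F. D. Tall. Complexity of deep computations via topology of function spaces. arXiv:2601.00528, 2026.
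- N. Franzová and J. Smítal. Positive sequence topological entropy characterizes chaotic maps. *Proc. Amer. Math. Soc.* 112, 1991.
- G. Gao, J. Ma, M. Rong and T. Tran. Variants of VC dimension and their applications to dynamics. arXiv:2310.05353, 2023.
- T. Kamae and L. Zamboni. Maximal pattern complexity for discrete systems. *Ergodic Theory Dynam. Systems* 22, 2002.
- D. Kerr and H. Li. Independence in topological and $C^*$-dynamics. *Math. Ann.* 338, 2007.
- A. N. Le, R. Pavlov and C. Schlortt. On subshifts with low maximal pattern complexity. arXiv:2508.13420, 2025.
- M. Misiurewicz and W. Szlenk. Entropy of piecewise monotone mappings. *Studia Math.* 67, 1980.
- C. Sanford and V. Chatziafratis. Expressivity of neural networks via chaotic itineraries beyond Sharkovsky's theorem. arXiv:2110.10295, 2021.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

## A Additional Proofs for Section 3

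Intervals may be degenerate, and they are not assumed closed unless we say so.

### A.1 Proof of Lemma 1

Each block $P_{j,r}$ with $j\le n$ is the union of two blocks of level $j+1$, its left and right *children*. Define its *gap* by
$$\Gamma_{j,r}=[\sup(\text{left child}),\ \inf(\text{right child})].$$
The endpoints of $\Gamma_{j,r}$ map into the closures of the two different children of $P_{j,r+1}$. Hence
$$f(\Gamma_{j,r})\supseteq\Gamma_{j,r+1}.\tag{4}$$

**Choosing $t$.** Choose nested blocks $P_0\supseteq P_1\supseteq\cdots$, where $P_{j+1}$ is the left child of $P_j$ for even $j$ and the right child for odd $j$. Write $P_n=P_{n,r}$ and $\Gamma_j=\Gamma_{j,r}$. Take any $t$ with $\inf P_n<t<\sup P_n$.

If the depth is infinite, take $t$ in the closed convex hull of every $P_j$. All blocks are then nondegenerate, and we discard children on both sides infinitely often. So the strict inequalities hold for every $n$.

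For $j<n$, the gap $\Gamma_j$ and the closed hull of the sibling of $P_{j+1}$ lie to the right of $t$ if $j$ is even, and to the left if $j$ is odd. Their points have label $(1+j)\bmod2$.

**Changing level.** Let $j<n$ and $g=f^{2^j}$, and let $A<B<C<D$ be the grandchildren of $P_j$. The map $g$ sends these sets into one another in a cycle of length four, exchanging $\{A,B\}$ with $\{C,D\}$. It cannot both send $B$ into $C$ and $C$ into $B$. So $g(B)\subseteq D$ or $g(C)\subseteq A$.

Since $\Gamma_j=[\sup B,\inf C]$, in either case $g(\Gamma_j)$ contains the gap of one child of $P_j$. By (4), $g(\Gamma_j)$ also contains $\Gamma_j$, and $g$ maps the gap of each child over the gap of the other. Thus $g^2(\Gamma_j)$ contains the gaps of both children. In particular,
$$f^{2^j}(\Gamma_j)\supseteq\Gamma_j,\qquad f^{2^{j+1}}(\Gamma_j)\supseteq\Gamma_{j+1}.$$
For $j\le j'<n$, the number $2^n-\sum_{i=j+1}^{j'}2^i$ is a nonnegative multiple of $2^j$. Therefore $f^{2^n}(\Gamma_j)\supseteq\Gamma_{j'}$.

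**Choosing $x$.** By this covering, (4) and (F1), some $x$ satisfies
$$f^{\rho2^{n+1}+k}(x)\in\Gamma_{\ell_\rho,\,r+k}\qquad(0\le\rho<R,\ 0\le k\le2^n).$$
Take $k=2^v$. If $v\ge\ell_\rho$, this gap is $\Gamma_{\ell_\rho}$. If $v<\ell_\rho$, it lies in the closed hull of $P_{v+1,r+2^v}$, the sibling of $P_{v+1}$. In both cases the label is as claimed. ∎

### A.2 Proof of Lemma 2

Split the coordinates into sets $A$ and $B$ of sizes $a=\lceil d/2\rceil$ and $b=\lfloor d/2\rfloor$. We use two known constructions.

- The cube $\{0,1\}^A$ can be listed so that consecutive vectors differ in one coordinate, and each coordinate changes at most $2^a/a+2$ times (Bhat and Savage, 1996). By translation, we may start the list at $0$.
- The cube $\{0,1\}^B$ can be partitioned into $\binom b{\lfloor b/2\rfloor}$ chains (de Bruijn et al., 1951).

Let $\Delta$ be the least even integer that is at least $2^a/a+2$. The schedule has one stage of $2^a$ rounds for each chain, so $R\le2^d$. Stage $e=0,1,\dots$ has the even base level $u_0=e(\Delta+2b+2)$. Put $u=u_0+\Delta$, and let $\sigma_0<\sigma_1<\cdots$ be the chain of this stage. It has at most $b+1$ elements.

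The coordinates in $A$ start the stage at level $u_0$. They follow the Gray code, with each flip raising the corresponding level by one. These levels never exceed $u$.

A coordinate in $B$ keeps one level throughout the stage. That level is $u+2h+1$ if the coordinate first equals 1 in $\sigma_h$, and $u$ if it never equals 1 in the chain.

Now read at $v=u+2h+2$. We obtain the current Gray codeword on $A$ and $\sigma_h$ on $B$. So every vector appears in some stage. All levels in a stage are below the next base level, so the sequences are nondecreasing. We may take
$$n_d=\binom b{\lfloor b/2\rfloor}(\Delta+2b+2)=O\Big(\frac{2^b}{\sqrt d}\cdot\frac{2^a}d\Big).\qquad∎$$

### A.3 Proof of Lemma 3

We begin with a form of a classical horseshoe argument (compare Block and Coppel, 1992, Chapter II). We also use its mirror image.

**Lemma 4.** *Let $F:[0,1]\to[0,1]$ be continuous without period 3, and let $F(y)<y<z=F(z)$. Then some interval $W\subseteq[0,z)$ contains $[F(y),y]$ and satisfies $F(W)\subseteq W$. If moreover $F=g^2$ with $g$ continuous and $g(z)=z<g(y)$, then $g(W)\subseteq(z,1]$.*

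*Proof.* Let $z'\le z$ be the least fixed point of $F$ above $y$. Then $F(x)<x$ on $[y,z')$. If no $u<y$ has $F(u)=z'$, take $W=[0,z')$.

Otherwise, let $u$ be the largest such point and take $W=(u,z')$. Then $F<z'$ on $W$. If $F(w)\le u$ for some $w\in W$, the intervals $[u,w]$ and $[w,z']$ form a horseshoe, contrary to (F2). So $F(W)\subseteq W$.

For the last claim, $g(W)$ is an interval containing $g(y)$. It omits $z$, because $g^2(W)$ does. ∎

#### A.3.1 Nested intervals around the threshold

Put $g_j=f^{2^j}$ and $J_0=[0,1]$. Let $J_{j+1}$ be the union of all intervals $W$ such that
$$t\in W\subseteq J_j,\qquad g_j^2(W)\subseteq W,\qquad g_j(W)\cap W=\emptyset.\tag{5}$$
Each $J_j$ is either empty or a $g_j$-invariant interval containing $t$. Define
$$\eta=\sup\{j:J_j\ne\emptyset\},\qquad\varepsilon_j=[g_j(t)]_t.$$

Suppose $J_{j+1}\neq\emptyset$. By (5), neither $J_{j+1}$ nor $g_j(J_{j+1})$ contains a fixed point of $g_j$. Also by (5), $g_j$ moves $t$ and $g_j(t)$ in opposite directions, so a fixed point lies between them. It separates $J_{j+1}$ from $g_j(J_{j+1})$. For any such separating fixed point, all points on its closed side away from $t$ have label $\varepsilon_j$.

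If $y\in J_j$ and $k>0$ has $v=\nu(k)<j$, then $f^k(y)\in g_v(J_{v+1})$. Hence
$$[f^k(y)]_t=\varepsilon_v\quad\text{and}\quad f^k(y)\notin J_j.\tag{6}$$

The *cells* $f^i(J_j)$, $0\le i<2^j$, are therefore pairwise disjoint. Indeed, if cells $i<i'$ met, applying $f^{2^j-i'}$ would contradict (6). So the orbit of $t$ splits to depth $\eta$.

Next we show $2^\eta\le2p$. Suppose $p<\infty$, $2^j=4p$ and $J_j\neq\emptyset$. The closure of $J_j$ contains a fixed point $w$ of $g_j$. Every period divides $p$, so $f^p(w)=w$. Then $w$ lies in the closures of four disjoint intervals $f^{ip}(J_j)$, $0\le i\le3$, which is impossible.

For $j<\eta$, each cell $f^i(J_j)$ contains two cells of the next level, its *children* $f^i(J_{j+1})$ and $f^{i+2^j}(J_{j+1})$. Call $j<\eta$ *regular* if, in each cell of level $j$, all turning points of that cell lie in a single child. Call every other finite $j\le\eta$ *special*.

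To bound the number of special levels, count the turning points that lie in cells of level $j$, and add the number of consecutive pairs of turning points that share such a cell. This total is at most $2L-2$ and is nonincreasing in $j$. It drops at each special $j<\eta$, because a turning point is lost or a consecutive pair is separated. So there are at most $2L$ special levels.

#### A.3.2 Behavior within one level

Fix a finite $j\le\eta$ with $j<n$. Write $g=g_j$, $J=J_j$ and $J'=J_{j+1}$. Since $3\cdot2^{j+1}<s$, neither $g$ nor $g^2$ has period 3. A *passage* is a finite $g$-orbit $x_0,x_1,\dots$ contained in $J\setminus J'$.

**Lemma 5.** *Suppose a stretch of a passage alternates between the two closed sides of a fixed point $z$ of $g$. Then its labels change at most once along the even indices, and at most once along the odd indices.*

*Proof.* Let $y$ and $g^2(y)$ be successive points of the stretch on the left side. Suppose their labels are 1 and 0, so that $g^2(y)<t\le y\le z\le g(y)$. The last two inequalities are strict, since $g^2(y)\ne z$.

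Lemma 4 gives an interval $W$ containing $t$ and $y$, and $W\cap J$ satisfies (5). Thus $y\in J'$, a contradiction. So labels on the left can change only from 0 to 1. In the same way, labels on the right can change only from 1 to 0. ∎

**Lemma 6 (Any level).** *Every passage can be cut into $O(L)$ stretches, on each of which the label depends only on the parity of the index.*

*Proof.* If the passage reaches a fixed point of $g$, set aside that constant final stretch. Call each remaining point *rising* or *falling* according to the sign of $g(x)-x$. If only one type occurs, the passage is monotone and we are done.

No falling point lies to the left of a rising point. Otherwise there would be a fixed point between them, and by Lemma 4 the orbit of the earlier point could not cross it. Hence there is a fixed point $z$ with all rising points on its left and all falling points on its right.

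Call a point *trapped* if its $g$-orbit alternates strictly between the sides of $z$ forever. We make two observations, which also have mirror images.

**(a)** *If $x_{r+1}<y<z<x_r\le g(y)$, then every point of $[x_{r+1},y]$ is trapped.*

Increase $y$ within $[y,z)$ until $g(y)=x_r$. Then $g^2(y)=x_{r+1}<y$, and Lemma 4 applies.

**(b)** *If $x_i<z$ is not trapped, then all later points of the passage are at least $x_i$.*

Otherwise, take the first $b>i$ with $x_b<x_i$ and the last $a<b$ with $x_a<z$. Then $x_b<x_i\le x_a$. Since $x_a$ is rising, $b>a+1$. The points strictly between indices $a$ and $b$ are falling, so $g(x_a)\ge x_{b-1}>z$. By (a), $x_i$ is trapped, a contradiction.

A *run* is a maximal stretch of two or more consecutive points on one side of $z$. Consider a left run $x_{r+1},\dots,x_e$ that is neither the first nor the last of all runs. Let $\mu$ be the maximum of $g$ on $I=[x_{r+1},z]$. Since $x_{r+1}$ is not trapped, (a) gives
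$$z<x_{e+1}\le\mu<x_r.$$
Another run follows, so $x_{e+1}$ is not trapped. By the mirror image of (b), all later points are at most $x_{e+1}$. Thus later left runs of this kind have strictly smaller $\mu$.

The number $\mu$ is an endpoint of $f^{2^j}(I)$. It is not the image of an endpoint of $I$, since both of those images are at most $z$. An endpoint of the $f$-image of a compact interval is always the image of an endpoint or of a turning point in that interval. By induction, $\mu=f^{2^j-i}(c)$ for some $0\le i<2^j$ and some turning point $c\in f^i(I)\subseteq f^i(J)$. The cells are disjoint, so $c$ determines $i$. Hence $\mu$ takes at most $L-1$ values.

The same holds for right runs, so there are at most $2L$ runs in all. Each run is monotone and has at most one change of label. Outside the runs the passage alternates, and Lemma 5 applies. ∎

At a regular level, orbits behave more simply.

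**Lemma 7 (Regular levels).** *If $j$ is regular, there is a fixed point $z$ of $g$ between $J'$ and $g(J')$ with the following property. For every infinite $g$-orbit $x_0,x_1,\dots$ in $J$, there is $b\in\{1,2,\dots,\infty\}$ such that the points $x_i$ with $1\le i<b$ share one label, and the points $x_i$ with $i\ge b$ alternate between the closed sides of $z$.*

*Proof.* Put $N=2^j$ and $I_i=f^i(J)$ for $0\le i\le N$. For $i<N$, let $A_i=f^i(J')$ and $B_i=f^i(g(J'))$ be the children of $I_i$. Set $A_N=B_0$ and $B_N=A_0$. Then $f(A_i)\subseteq A_{i+1}$ and $f(B_i)\subseteq B_{i+1}$. Let $H_i$ be the closed convex hull of $A_i\cup B_i$.

As in (4), $f$ maps the closed gap between $A_i$ and $B_i$ over the next such gap. By (F1), $g$ has a fixed point $z$ with $z_i=f^i(z)$ in the $i$th gap for every $i$. Since $z\notin A_N\cup B_N$, also $z_i\notin A_i\cup B_i$. We may thus speak of the closed $A$-side and $B$-side of $z_i$.

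Fix $i<N$. By regularity, $f$ is monotone on the gap and on the closure of each component of $I_i\setminus H_i$. We draw three conclusions.

**(a)** *The map $f$ sends each half of $H_i$, divided at $z_i$, into the corresponding half of $H_{i+1}$.*

Such a half consists of the closure of a child and a segment ending at $z_i$ on which $f$ is monotone.

**(b)** *If $I_i$ protrudes from $H_i$ on at most one side, then $I_{i+1}$ protrudes from $H_{i+1}$ on at most one side.*

The closure of the protruding part maps monotonically onto an interval with an endpoint in $H_{i+1}$.

**(c)** *If $f$ sends some point of $I_i$ strictly to the opposite side, then $I_{i+1}$ protrudes from $H_{i+1}$ on at most one side.*

Say a point of the $A$-side goes strictly to the $B$-side. Any side of $I_i$ on which $f$ is monotone is sent to the corresponding side, because $z_i$ maps to $z_{i+1}$ and the child maps strictly to that side. So $A_i$ contains a turning point. By regularity, $f$ is then monotone on the $B$-side of $I_i$, and maps it to the $B$-side.

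By (a), the point in question lies in the part of $I_i$ beyond $H_i$ on the $A$-side. Moving outward along this part, $f$ starts in the closure of $A_{i+1}$ and moves monotonically toward the $B$-side. Thus $I_{i+1}$ does not protrude on the $A$-side, which proves (c).

If the hypothesis of (c) never holds, then $g$ exchanges the closed sides of $z$ within $J$, and $b=1$ works. Otherwise, (b) and (c) show that $g(J)=I_N$ protrudes from $H_N=H_0$ on at most one side. Let $b\ge1$ be the first index with $x_b\in H_0$, or $b=\infty$ if there is none. The points with $1\le i<b$ lie on one side of $H_0$, which contains $t$, so they share a label. From index $b$ on, the orbit alternates by (a). ∎

#### A.3.3 Assembling the epochs

For $j\le n$, let $a_j$ be the first time $k\ge0$ with $f^k(x)\in J_j$, or $\infty$ if there is none. Let $j^*\le n$ be the largest index with $a_{j^*}<\infty$, and put $\varphi=a_{j^*}$.

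By (6), $\varphi\equiv a_j\pmod{2^j}$ for $j\le j^*$. Also by (6), every $k\ge a_j$ with $v=\nu(k-\varphi)<j$ has label $\varepsilon_v$. So the times $k\ge a_n$, if any, form one epoch of level $n$, with $\alpha=\beta=0$.

Now let $j<n$ with $j\le j^*$, and consider the times $k\le K$ in $[a_j,a_{j+1})$. Those with $\nu(k-\varphi)\ge j$ correspond to a passage. The parity of the index in this passage distinguishes $\nu(k-\varphi)=j$ from $\nu(k-\varphi)>j$.

If $j$ is special, Lemma 6 cuts these times into $O(L)$ epochs of level $j$.

If $j$ is regular, apply Lemma 7. The point $x_0$ and the points with $1\le i<b$ give at most two epochs of level $j$, each with $\alpha=\beta$. We assign level $j+1$ to the remaining times, during which the orbit alternates around $z$. We claim that, among these, the times with $\nu(k-\varphi)=j$ are on the closed side of $z$ away from $t$.

- If $j<j^*$, this holds because the orbit is in $J'$ at time $a_{j+1}\equiv\varphi\pmod{2^{j+1}}$.
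- If $j=j^*$, we arrange it by adding $2^j$ to $\varphi$ when necessary. This preserves (2) in all earlier epochs, since those of level $j$ have $\alpha=\beta$.

These times therefore have label $\varepsilon_j$. By Lemma 5, the labels at times with $\nu(k-\varphi)>j$ change at most once. So at most two epochs of level $j+1$ suffice, each with $\alpha=\beta$.

The levels are nondecreasing and at most $\min(n,\eta)$. The total number of epochs is at most $2L\cdot O(L)+4n+1$. This proves Lemma 3. ∎

## B Additional Proofs for Section 4

### B.1 Proof of Proposition 1

If $s<\infty$, the horseshoe for $f^T$ in Section 3.2 gives $h_{\rm top}(f)\ge1/T\ge1/s$.

For the upper bound, fix $n$ as in Lemma 3 and take a turning point as the threshold. The labels of an orbit up to time $K$ are determined by:

- the residue of $\varphi$ modulo $2^n$;
- the endpoints, levels and bits of the epochs;
- the labels at the at most $K/2^n+1$ times congruent to $\varphi$ modulo $2^n$.

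So there are at most $\mathrm{poly}(K)\,2^{K/2^n}$ label sequences, where the polynomial depends on $L$ and $n$.

The points that share their label sequences for all $L-1$ turning points form an interval on which $f^K$ is monotone. Thus $M(f^K)\le\mathrm{poly}(K)\,2^{LK/2^n}$. The formula $h_{\rm top}(f)=\lim_K\frac1K\log M(f^K)$ of Misiurewicz and Szlenk (1980) gives $h_{\rm top}(f)\le L/2^n$.

If $s<\infty$, we can choose $n$ with $2^n>s/8$. If $s=\infty$, we can let $n\to\infty$. The formula for $V_K(f)$ now follows from Theorem 1. ∎

### B.2 Proof of Theorem 3

The entropy is zero by Proposition 1, and Theorem 1 gives the value of $V_K(f)$. It remains to find one threshold that works for all $K$.

We claim that some turning point $c$, used as the threshold in Lemma 3, has infinite height. Suppose instead that all these heights are less than some $n$. Let $x$ be periodic, and apply Lemma 3 at each turning point.

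For large $K$, some epoch is arbitrarily long. Its level is less than $n$, so by (2) the labels in it are $2^n$-periodic. The whole label sequence is periodic, so it is $2^n$-periodic throughout.

Hence, for each $i$, the points $f^{i+a2^n}(x)$ with $a\ge0$ lie in a single monotone piece. So $f^{2^n}$ acts as a monotone cyclic permutation on the $f^{2^n}$-orbit of $x$. That orbit has at most two points, which gives $p\le2^{n+1}$, a contradiction.

The orbit of $c$ therefore splits to infinite depth. Lemma 1 provides one threshold for all $n$, and the argument of Section 3.2 gives the lower bound at this threshold for every $K$.

Finally, suppose $f$ is nondecreasing on $[0,c]$ and nonincreasing on $[c,1]$. We take $c$ as its only turning point, so $c$ has infinite height. Let $J_j$ be the intervals of Appendix A.3.1 for $t=c$.

We show by induction that, on $J_j$, the map $g_j$ weakly increases up to $c$ and then weakly decreases when $j$ is even, and does the reverse when $j$ is odd. For even $j$ we have $g_j(c)\ge g_j^2(c)$. So $g_j(J_{j+1})$ lies to the right of $J_{j+1}$, where $g_j$ is nonincreasing. For odd $j$ we have $g_j(c)\le g_j^2(c)$. So $g_j(J_{j+1})$ lies to the left of $J_{j+1}$, where $g_j$ is again nonincreasing. In both cases $g_{j+1}=g_j^2$ has the opposite shape on $J_{j+1}$, which completes the induction.

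Thus the blocks containing $c$ are alternately left and right children, starting with a left child. These are exactly the blocks chosen in the proof of Lemma 1, so we may take $t=c$. ∎
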